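# RECOVERING EVOLUTIONARY TREES THROUGH FEW COMPARISONS OF LONG SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Harmonic Greedy Triplets algorithm begins by comparing all pairs of its $n$ input sequences. We ask how many comparisons are necessary when each returns the Hamming distance between two sequences of one Jukes-Cantor sample, whose length is a sufficiently large polynomial in $n$. Fix the alphabet and the range of permitted edge lengths. Let $\theta$ be the correlation across the longest permitted edge, and let $\beta=\max\{1,\log_2\theta^{-2}\}$. If $2\theta^2<1$ and the permitted lengths span a factor of at least two, we prove that every adaptive algorithm needs $\Omega(n^{2-1/\beta}/\log n)$ comparisons. For every range of lengths, we give an algorithm that recovers the tree with high probability from $O(n^{2-1/\beta}\log^8 n)$ comparisons. Thus a nearly linear number suffices when $2\theta^2\ge1$, even if almost all distances are too large to estimate. The algorithm uses the sampling errors of those distances as new characters.

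## 1. Introduction

Distance-based algorithms infer an evolutionary tree from pairwise comparisons of aligned sequences. Sequences of polynomial length give reliable distances only between taxa that are $O(\log n)$ edges apart. The Short Quartet Method [8] and the Harmonic Greedy Triplets (HGT) algorithm of Csűrös and Kao [5] recover the tree from such sequences by relying on close taxa alone. To learn which taxa are close, however, they compare all $\binom n2$ pairs. So does the later quadratic-time version of HGT [6].

Earlier attempts to avoid this cost need other information or save little. Exact distances allow $O(n\log n)$ queries [10]. Devroye, Lugosi and Zwiernik [7] extend such bounds to noisy answers when all distances are accurate, which requires sequences exponentially long in the diameter. Brown and Truszkowski [2] obtain subquadratic time for short edges by hashing the sequences themselves. King, Zhang and Zhou [12] count queries in oracle models where large distances are unreliable. They prove a trade-off with the sequence length, which for polylogarithmic length gives an $\Omega(n^2\log\log n/\log n)$ lower bound (see also [2, §2.1]). Such oracle bounds do not account for the dependence among errors that come from a common sample.

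This paper counts queries to the actual sample. Let the alphabet have $m$ letters and let the edge mutation probabilities lie in $[f,g]$, with $m,f,g$ fixed. Put

$$\alpha=\frac m{m-1},\qquad \theta=1-\alpha g,\qquad \rho=1-\alpha f,\qquad \beta=\max\{1,\log_2\theta^{-2}\}.$$

Our first result is a lower bound (Theorem 3.2). Suppose that $2\theta^2<1$ and $\rho^2\ge\theta$. The second condition says that the longest permitted edge is at least twice the shortest. For sequences of polynomial length at least $n^{25}$, every adaptive randomized algorithm with constant success probability makes $\Omega(n^{2-1/\beta}/\log n)$ queries. The algorithm may use the answers in any way.

Our second result shows that this exponent is attained (Theorem 4.5). For all $f$ and $g$, and sequences of sufficiently large polynomial length, $O(n^{2-1/\beta}\log^8n)$ queries recover the topology and the edge lengths with high probability. At the same sequence lengths, $O(n\theta^{-4d}\log^4n)$ queries suffice if the depth is known to be at most $d$.

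For example, with DNA sequences of such lengths, a nearly linear number of queries suffices when $g\le0.219$. When $f\le0.219$ and $g=3/8$, the optimal number is $n^{3/2}$ up to logarithmic factors. These results concern queries only. We do not improve the running time of [6], and our algorithm needs a larger polynomial sequence length than HGT does.

The algorithm uses redundant triplets, which HGT discards. Two triplets with the same center give slightly different estimates of its position. As one leaf of a triplet ranges over the taxa, the suitably scaled discrepancy behaves like a Gaussian character that has evolved along the tree. Different centers give independent characters.

The closest earlier idea is Roch's use of correlations among distance estimates to shorten the sequences [14]. Our weighted averages over subtrees follow that work and [9]. The condition $2\theta^2=1$ is the Kesten-Stigum bound. Mossel [13] showed its role in the sequence length and used deep complete subtrees in lower bounds. Comparing a sequence with distant ones resembles a random projection [11], and our discrepancy is a quadratic phylogenetic invariant of the kind introduced in [4].

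Section 2 sets up the model and the tools. Section 3 proves the lower bound, Section 4 presents the algorithm, and Section 5 lists open questions.

## 2. Model and techniques

### 2.1. Model of sequence evolution and queries

An *evolutionary tree* $T$ is a rooted binary tree with $n$ named leaves and edge mutation probabilities $0<f\le p_e\le g<1-1/m$. Each of $\ell$ sites evolves independently from the root. Across edge $e$, the label is copied with probability $1-\alpha p_e$ and is otherwise redrawn uniformly. The *closeness* $\sigma_{XY}$ of two nodes is the product of the copying probabilities along their path. Their *distance* is $\Delta_{XY}=-\ln\sigma_{XY}$.

We identify the letters with the unit vertices of a regular simplex centered at the origin of $\mathbb R^{m-1}$. We write $x,y,\dots$ for the labels of nodes $X,Y,\dots$ at one site. Then $\langle x,y\rangle$ is $1$ if the labels agree and $-1/(m-1)$ otherwise. For leaves $X\ne Y$, let $\hat\sigma_{XY}$ be the average of $\langle x,y\rangle$ over the sites.

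A *query* names two leaves and returns $\hat\sigma_{XY}$, or equivalently their Hamming distance. All queries refer to the same sample, and the algorithm has no other access to it. To *read the row* of $X$ is to query all pairs containing $X$. The task is to find the *topology* $\Psi(T)$, the unrooted tree obtained by suppressing the root.

The answers are invariant under permuting the alphabet at any site. We may therefore take the root label uniform, and the process is then reversible. A uniform label has mean $0$ and covariance $I/(m-1)$. Moreover, $\mathbb E[y\mid x]=\sigma_{XY}x$ and $\mathbb E\langle x,y\rangle=\sigma_{XY}$.

Paths are measured in $\Psi(T)$. Since one of its edges combines two edges of $T$, nodes that are $j$ edges apart satisfy

$$\theta^{j+1}\le\sigma_{XY}\le\rho^j. \tag{2.1}$$

We also use the following *decoupling bound*. The joint law of $(v,z_1,\dots,z_j)$ is within total variation distance $\sum_i\sigma_{VZ_i}$ of the law in which $v$ is independent of the other labels. To see this, redraw $v$ whenever a path of copying edges joins $V$ to some $Z_i$.

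Throughout, $L=\lceil\log_2n\rceil$, $n$ is large, and $\ell\le n^\kappa$ for a fixed $\kappa$. The positive constants $c,C$ and the implied constants depend only on $m,f,g,\kappa$. All estimates are uniform in $T$.

### 2.2. Probabilistic and algebraic techniques

**Lemma 2.1.** *Let $\phi=\sum\xi_{XY}\langle x,y\rangle+\psi$, where the sum is over unordered pairs of distinct leaves. Suppose that $\psi$ is a sum of terms, each depending on the internal labels and at most one leaf label. Then $\mathbb E\phi^2\ge c\|\xi\|^2$. The same holds for a union of independent trees.*

*Proof.* Condition on the internal labels. The leaf labels become independent, and each centered leaf label $\bar x$ has covariance at least $(1-\rho)I/(m-1)$. Write $\phi=\sum\xi_{XY}\langle\bar x,\bar y\rangle+\psi'$, with $\psi'$ of the same form as $\psi$. The variables $\langle\bar x,\bar y\rangle$ are orthogonal to each other and to $\psi'$. Each has second moment at least $(1-\rho)^2/(m-1)$. □

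Let $G$ be the centered Gaussian process indexed by functions of one site, with $\operatorname{Cov}(G(\phi),G(\psi))=\operatorname{Cov}(\phi,\psi)$. It is linear in $\phi$. Write $G_{XY}=G(\langle x,y\rangle)$. In the *Gaussian model*, a query returns

$$\tilde\sigma_{XY}=\sigma_{XY}+G_{XY}/\sqrt\ell .$$

An algorithm may exploit every digit of an answer, so we need to compare the two models in total variation. The next lemma is a discrete analogue of the Gaussian approximation of Wishart matrices [3]. Its proof uses the classical method of exponential tilting.

**Lemma 2.2.** *Let $n^{25}\le\ell\le n^\kappa$. There is a randomized rounding rule, independent of $T$, under which the rounded matrix $\tilde\sigma$ is within total variation distance $o(1)$ of $\hat\sigma$. Once its random bits are fixed, the rule acts on each entry separately and changes it by $O(1/\ell)$.*

*Proof.* Let $D=\binom n2$. Let $w\in\{0,1\}^D$ indicate the pairs that disagree at one site, and let $\mu$ and $\Sigma$ be its mean and covariance. By Lemma 2.1, $cI\preceq\Sigma\preceq n^2I$. If $S$ is the sum of $\ell$ independent copies of $w$, then $\hat\sigma_{XY}=1-\alpha S_{XY}/\ell$. The Gaussian model replaces $S$ by an $N(\ell\mu,\ell\Sigma)$ vector, whose density we call $p$.

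If $m\ge3$, let $\Lambda=\mathbb Z^D$ and round each coordinate to the nearest integer. If $m=2$, let $\Lambda$ be the lattice of integer vectors congruent modulo 2 to a cut of the complete graph. In that case choose a uniform cut, possibly empty, and round each coordinate to the nearest integer of the corresponding parity. In both cases $S\in\Lambda$. Let $J$ be the index of $\Lambda$ in $\mathbb Z^D$. Rounding produces $s\in\Lambda$ with probability $J$ times the average of $p$ over a cube of side at most 2 centered at $s$.

Put $h=\Sigma^{-1}(s-\ell\mu)/\ell$, and call $s$ *typical* if $\|h\|\le n^2/\sqrt\ell$. By Markov's inequality, $S$ is typical with probability $1-O(n^{-2})$. On the cube around a typical point, $\ln p$ varies by $O(n\|h\|+n^2/\ell)=o(1)$. It therefore suffices to prove that $\Pr\{S=s\}=(1+o(1))Jp(s)$ for typical $s$.

Let $\Lambda^*=\{\xi:\xi\cdot\Lambda\subseteq2\pi\mathbb Z\}$. Let $F$ be its Voronoi cell, which has volume $(2\pi)^D/J$. With $\chi(\zeta)=\mathbb Ee^{\zeta\cdot(w-\mu)}$ and $\zeta=h+i\xi$, Fourier inversion gives

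$$\Pr\{S=s\}=\frac J{(2\pi)^D}\int_F\chi(\zeta)^\ell e^{-\ell\,\zeta\cdot\Sigma h}\,d\xi .$$

Put $r=n^3/\sqrt\ell$ and $K=e^{-\ell h\cdot\Sigma h/2}$. The ball $\|\xi\|\le r$ lies in $F$, because $\Lambda^*\subseteq\pi\mathbb Z^D$. On this ball $|\zeta\cdot(w-\mu)|\le2rn$, so

$$\ell\ln\chi(\zeta)=\tfrac12\ell\,\zeta\cdot\Sigma\zeta+O(n^{12}/\sqrt\ell).$$

The integrand there is $(1+o(1))Ke^{-\ell\xi\cdot\Sigma\xi/2}$. The ball carries all but an $o(1)$ fraction of this Gaussian integral, since $\operatorname{tr}((\ell\Sigma)^{-1})=o(r^2)$. Hence the ball contributes $(1+o(1))Jp(s)$. Note also that $p(s)\ge Ke^{-O(n^2\log n)}$.

Outside the ball, the integrand has modulus at most $2K(1-\delta)^\ell$. Here $1-\delta=|\mathbb E_he^{i\xi\cdot w}|$, and $\mathbb E_h$ refers to the law tilted by $e^{h\cdot w}$. Tilting changes probabilities by a factor $1+o(1)$. Thus, given all other leaves, two leaves $X,Y$ take each pair of labels with probability at least $c$. For some labeling of the other leaves, the conditional mean of $e^{i\xi\cdot w}$ has modulus at least $1-\delta$. For that labeling, the $m^2$ phases $\xi\cdot w$ agree modulo $2\pi$ up to $O(\sqrt\delta)$.

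If $m\ge3$, choose distinct letters $a_1,a_2,a_3$ and take the alternating sum of the four phases with $x\in\{a_1,a_2\}$ and $y\in\{a_1,a_3\}$. It equals $\pm\xi_{XY}$. So $\xi$ is within $O(n\sqrt\delta)$ of $\Lambda^*$.

If $m=2$, the alternating sum of the four phases is $\pm2\xi_{XY}$. So $\|\xi-\pi b\|_\infty=O(\sqrt\delta)$ for an integer vector $b$. Flipping $x$ alone shows that $\pi\sum_Yb_{XY}$ is within $O(n\sqrt\delta)$ of $2\pi\mathbb Z$. Unless $\delta\ge c/n^2$, all these sums are even. Then $b$ has even weight across every cut, so $\pi b\in\Lambda^*$, and again $\xi$ is within $O(n\sqrt\delta)$ of $\Lambda^*$.

For $\xi\in F$, the distance to $\Lambda^*$ is $\|\xi\|$. In all cases, therefore, $\delta\ge cr^2/n^2=cn^4/\ell$ outside the ball. That region contributes at most $2Ke^{-cn^4}=o(Jp(s))$. □

**Lemma 2.3.** *Let $\Gamma\succeq cI$. Suppose an algorithm adaptively reads at most $q$ coordinates of a vector. Its transcripts under $N(\mu,\Gamma)$ and $N(0,\Gamma)$ are within total variation distance $O(\sqrt q\,\|\mu\|_\infty)$.*

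*Proof.* Fix the algorithm's coins and omit repeated reads. At each step, the two conditional laws of the next coordinate are Gaussians with equal variance. Their Kullback-Leibler divergence depends on which coordinates are read, but not on their values. Along a list $\mathcal I$ of coordinates, these divergences sum to $\frac12\mu_{\mathcal I}\cdot(\Gamma_{\mathcal{II}})^{-1}\mu_{\mathcal I}\le q\|\mu\|_\infty^2/(2c)$. Apply the chain rule and Pinsker's inequality. □

### 2.3. Graph-theoretic techniques

A *branch* of an unrooted tree is a component left by deleting an edge, rooted at the endpoint of that edge. A single leaf always counts as a branch. For $0\le a\le L$, the leaves of a branch that are exactly $a$ edges from its root form a *level set*, if there are any. The tree has *depth* at most $d$ if every branch has a leaf within $d$ edges of its root.

For a level set $A$ with root $U$, define

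$$\lambda(A)=\frac1{|A|^2}\sum_{X,Y\in A}\frac{\sigma_{XY}}{\sigma_{UX}\sigma_{UY}}\ \ge1 .$$

This is the second moment of the weighted average that estimates the label of $U$ from $A$.

**Lemma 2.4.** *Every branch of $\Psi(T)$ has a level set $A$, at some level $a\le L$, with $|A|\ge2^a/(2L+2)$ and $\lambda(A)=O(L^22^{(\beta-1)a})$. If the depth is at most $d$, every branch also has a level set with $\lambda(A)\le\theta^{-2d-2}$.*

*Proof.* The sum of $2^{-\text{level}}$ over the leaves of the branch is 1. Levels beyond $L$ contribute at most $1/2$, so some level $a\le L$ has the stated size.

If $X,Y\in A$ have last common ancestor $O$ at level $j$, their term in $\lambda(A)$ is $\sigma_{UO}^{-2}\le\theta^{-2j-2}\le\theta^{-2}2^{\beta j}$. For each $X$ there are at most $2^{a-j}$ such $Y$. Hence

$$\lambda(A)\le\theta^{-2}\frac{2^a}{|A|}\sum_{j=0}^a2^{(\beta-1)j}=O(L^22^{(\beta-1)a}).$$

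For the last claim, take the first nonempty level and bound each term by $\theta^{-2d-2}$. □

Call two branches *neighbors* if they are disjoint and their roots are at most three edges apart.

**Lemma 2.5.** *Let $\mathcal P_0,\dots,\mathcal P_L$ be successively coarser partitions of the leaves. Suppose that any two neighbors, each contained in a class of $\mathcal P_{i-1}$, lie in a common class of $\mathcal P_i$. Then $\mathcal P_L$ has one class.*

*Proof.* We use Strahler numbers in the rooted tree $T$. Leaves have rank 0. An internal node has the larger rank of its children, plus one if those ranks are equal. A subtree of rank $i$ has at least $2^i$ leaves, so all ranks are at most $L$.

In a subtree of rank $i\ge1$, the nodes of rank $i$ form a path from its root. The subtrees hanging from this path have smaller rank, and consecutive ones are neighbors. By induction, every subtree of rank at most $i$ lies in a class of $\mathcal P_i$. □

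## 3. The lower bound

In this section we assume $2\theta^2<1$, $\rho^2\ge\theta$ and $n^{25}\le\ell\le n^\kappa$.

### 3.1. The hard trees

Put $t=\lceil(\log_2n)/\beta\rceil$ and $M=\lfloor n/2^{t+1}\rfloor=\Theta(n^{1-1/\beta})$. A *block* is a complete binary tree with $2^t$ leaves, together with a stem edge above its root. Take $M$ blocks, and arrange the remaining $n-M2^t\ge n/2$ leaves in a caterpillar. Give every edge closeness $\theta$. The algorithm may know all of this, including the leaf names.

The internal edges of the caterpillar are the *slots*, and $V_j$ is the midpoint of slot $j$. Choose a uniformly random injection from blocks to slots, and attach each stem to the midpoint of its slot. Root the tree at the midpoint of a pendant edge of the caterpillar. Each half-edge has closeness $\sqrt\theta\in[\theta,\rho]$, so this is a permitted tree. Its topology determines the injection.

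Every leaf of a block has closeness

$$\omega=\theta^{t+1}\le n^{-1/2}$$

to the point where the block is attached.

### 3.2. Locating one block

**Lemma 3.1.** *Fix a block $B$ and the slots of all other blocks. In the Gaussian model, an algorithm that makes at most $q$ queries involving $B$ finds its slot with probability $O(\sqrt{q\log n/n})+o(1)$.*

*Proof.* Let $T_0$ be the tree without $B$, with all midpoints $V_j$ included as nodes. The law of its labels does not depend on the slot of $B$. That slot is uniform among at least $n/3$ free slots. Call a leaf $Z$ of $T_0$ *near* $j$ if $\sigma_{ZV_j}>1/\ell$. The slots lie on one path, so each leaf is near $O(\log n)$ of them.

Suppose $B$ occupies slot $j$. For leaves $X\ne X'$ of $B$ and $Z$ of $T_0$, put

$$H_{XX'}=G(\langle x,x'\rangle-\sigma_{XX'}),\qquad H_{XZ}=G(\langle x-\omega v_j,z\rangle).$$

Both functions have conditional mean zero given the labels of $T_0$. Thus $H$ is independent of $G^0$, the restriction of $G$ to functions of those labels. Let $\Gamma_j$ be the covariance matrix of $H$.

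Answers within $T_0$ are determined by $G^0$. The other answers are

$$\tilde\sigma_{XX'}=\sigma_{XX'}+\frac{H_{XX'}}{\sqrt\ell},\qquad \tilde\sigma_{XZ}=\frac{\mu^j_{XZ}+H_{XZ}}{\sqrt\ell},\qquad\text{where }\ \mu^j_{XZ}=\omega\bigl(\sqrt\ell\,\sigma_{V_jZ}+G_{V_jZ}\bigr).$$

Let $\Gamma_*$ be the covariance matrix obtained when $B$ instead hangs from a node whose label is uniform and independent of $T_0$, with that label in place of $v_j$. It does not depend on $j$. Counting the new node as internal, Lemma 2.1 gives $\Gamma_*\succeq cI$.

We compare three laws for the answers. In each, $G^0$ has the same law and $H$ is independent of it.

* $\mathbb P_j$ is the true law, with covariance $\Gamma_j$ and shift $\mu^j$.
* $\mathbb P_j'$ has covariance $\Gamma_*$. Its shift $\mu'$ equals $\mu^j$, except that $\mu'_{XZ}=0$ when $Z$ is near $j$.
* $\mathbb P_*$ has covariance $\Gamma_*$ and no shift.

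Call a pair $XZ$ *revealing* if $X\in B$ and $Z$ is near $j$. Let $A_j$ be the event that the algorithm queries a revealing pair or outputs $j$. This event is determined by the coins and the answers on the nonrevealing pairs.

On the nonrevealing pairs, each entry of $\Gamma_j$ is the mean of a bounded function of the block, $v_j$, and at most two leaves that are not near $j$. By the decoupling bound, it differs from the entry of $\Gamma_*$ by $O(1/\ell)$. After restriction to these pairs, the eigenvalues $\epsilon_i$ of $\Gamma_*^{-1/2}(\Gamma_j-\Gamma_*)\Gamma_*^{-1/2}$ therefore satisfy $\sum\epsilon_i^2=O(n^4/\ell^2)$. The divergence between the two Gaussian laws is $\frac12\sum(\epsilon_i-\ln(1+\epsilon_i))=o(1)$. Hence

$$\mathbb P_j(A_j)\le\mathbb P'_j(A_j)+o(1).$$

Next, each $G_{V_jZ}$ has variance at most 1, so

$$\mathbb E\|\mu'\|_\infty\le\omega\bigl(\ell^{-1/2}+\mathbb E\max_Z|G_{V_jZ}|\bigr)=O\bigl(\sqrt{\log n/n}\bigr).$$

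Conditioning on $G^0$ fixes $\mu'$ and all answers within $T_0$. Lemma 2.3 then gives

$$\mathbb P_j'(A_j)\le\mathbb P_*(A_j)+O\bigl(\sqrt{q\log n/n}\bigr).$$

Finally, $\mathbb P_*$ does not depend on $j$, and any one run belongs to $A_j$ for at most $1+O(q\log n)$ values of $j$. The average of $\mathbb P_*(A_j)$ over the free slots is thus $O((1+q\log n)/n)$. Combining the three bounds proves the lemma when $q\log n\le n$. Otherwise it is trivial. □

### 3.3. Number of queries

**Theorem 3.2.** *Fix $m,f,g$ with $2\theta^2<1$ and $\rho^2\ge\theta$. Fix $\kappa\ge25$, and let $n^{25}\le\ell\le n^\kappa$. For the random tree of §3.1, every adaptive randomized algorithm making at most $Q$ queries outputs $\Psi(T)$ with probability at most*

$$O\left(\sqrt{\frac{Q\log n}{n^{2-1/\beta}}}\right)+o(1).$$

*In particular, a constant success probability on all permitted trees requires $Q=\Omega(n^{2-1/\beta}/\log n)$.*

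*Proof.* By Lemma 2.2, we can run the algorithm in the Gaussian model, rounding each answer as it arrives. This changes its success probability by $o(1)$ and needs no extra queries.

A query involves at most two blocks. In every run, therefore, at least half of the blocks are involved in at most $q=4Q/M$ queries each. If the algorithm succeeds with probability $\varepsilon$, then some fixed block $B$ is both located correctly and involved in at most $q$ queries with probability at least $\varepsilon/2$. Stop the algorithm before it exceeds $q$ queries involving $B$. Lemma 3.1, averaged over the slots of the other blocks, gives $\varepsilon=O(\sqrt{Q\log n/(Mn)})+o(1)$. □

*Remark.* For all $f$ and $g$, $\Omega(n)$ queries are necessary, because the answers do not distinguish among leaves that are never queried.

## 4. The Redundant Triplets algorithm

We now allow all $f$ and $g$, and assume $n^{\kappa_0}\le\ell\le n^\kappa$. Call an error *negligible* if it is at most $n^{C_0}\ell^{-1/3}$, where $C_0$ depends only on $m,f,g$. Finitely many such exponents occur below. We choose $\kappa_0\ge25$ so that all the corresponding errors are below $n^{-10}$.

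Let $\mathcal E$ be the event that $|\hat\sigma_{XY}-\sigma_{XY}|\le\ell^{-1/3}$ for all pairs. By Hoeffding's inequality it has probability $1-o(1)$. Put $\eta=\theta^{7L}/n$, and call a pair of leaves a *link* if its closeness is at least $\eta$. Under $\mathcal E$, every closeness of at least $\eta^2/3$ is estimated with negligible relative error.

### 4.1. Building the tree from links

The next lemma combines the triplet centers of HGT with the usual centroid search. It reduces our task to finding links that connect all the leaves.

**Lemma 4.1.** *Assume $\mathcal E$. Given a set of $n'$ leaves and links that connect it, $O(n'L)$ queries determine its induced topology, and all its edge lengths up to negligible error.*

*Proof.* Insert the leaves so that each new leaf $N$ is linked to an earlier leaf $Y$. Every edge of the current tree lies on the path of a known link between inserted leaves. Hence for each internal node $P$ we know leaves $X_1,X_2,X_3$, one in each direction from $P$, with $\sigma_{PX_i}\ge\eta$.

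Query the six pairs among $N,X_1,X_2,X_3$. If some $\hat\sigma_{NX_i}<\eta^2/2$, then $\sigma_{NP}<\eta$. In that case $P$ is not on the path from $N$ to $Y$, so $N$ lies in the direction of $Y$. Otherwise all six estimates have negligible relative error. Then $N$ lies in the direction of the $X_i$ that maximizes $\hat\sigma_{NX_i}\hat\sigma_{X_jX_{j'}}$, where $\{i,j,j'\}=\{1,2,3\}$. Indeed, the true product for the correct direction exceeds the other two by a factor of at least $\rho^{-2}$. Repeating this test at a centroid of the remaining candidate edges locates $N$ in $O(L)$ steps.

To measure an edge, take a link $XY$ whose path contains it. Each internal endpoint $P$ of the edge is the center of a known triplet $XYZ$ with $\sigma_{PZ}\ge\eta$. The identity $2\Delta_{XP}=\Delta_{XY}+\Delta_{XZ}-\Delta_{YZ}$ gives its position along the path with negligible error. □

### 4.2. Probes and triplet discrepancies

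A *cherry* is a pair of leaves with a common neighbor. Put $s=\lceil\ln\ell/\ln(1/\rho)\rceil=O(L)$. A leaf $Z$ can be the *anchor* of a *probe* in two ways.

* **Cherry probe.** The leaf $Z$ forms a cherry with $Z'$, and a third leaf lies within seven edges of $Z$. Let $R$ be the first such leaf by name. The *support* is $\{Z,Z',R\}$.
* **Chain probe.** The neighbor of $Z$ is the middle node of a path of $2s+1$ internal nodes, each adjacent to exactly one leaf. These $2s+1$ leaves are the support. Every other leaf has closeness at most $1/\ell$ to $Z$.

**Lemma 4.2.** *Assume $\mathcal E$, and let $L\le K=o(n/L^3)$. With probability $1-o(1)$, $O(nKL^2)$ queries find $K$ probes with disjoint supports and read the rows of all leaves in those supports. The probes found depend only on $T$ and the algorithm's coins.*

*Proof.* We first count anchors. If there are $h$ cherries, then $h-2$ internal nodes have no leaf neighbor. Suppose a cherry has no third leaf within seven edges. Then the three internal nodes at one or two edges from its common neighbor have no leaf neighbor. These triples are disjoint for different such cherries. Hence at least $2h/3$ cherries supply anchors.

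The $n-2h$ nodes with exactly one leaf neighbor form at most $2h$ maximal paths. On each path, all but at most $2s$ nodes supply anchors. This gives at least $n-6sh$ chain anchors. Whatever $h$ is, there are $\Omega(n/L)$ anchors in total.

Next, $O(n)$ queries list the leaves within seven edges of a given leaf $Z$, together with their path lengths. Read the row of $Z$ and the rows of the $O(1)$ leaves $Y$ with $\hat\sigma_{ZY}\ge\theta^8/2$. Fix such a $Y$. By Lemma 2.4, each internal node on the path from $Z$ to $Y$ is the center of a triplet $ZYX$ with $X$ at most $L+1$ edges from it. This $X$ satisfies $\hat\sigma_{XZ},\hat\sigma_{XY}\ge\eta$. For every $X$ satisfying these inequalities, we can estimate $\sigma_{XZ}/\sigma_{XY}$ with negligible relative error. The ratio depends only on the center, and it differs by a factor of at least $\rho^{-2}$ between centers. So we can count the nodes on the path.

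Two leaves form a cherry exactly when their path length is 2, and their neighbors are adjacent exactly when it is 3. Thus $O(s)$ listings, costing $O(nL)$ queries, decide whether $Z$ is an anchor and read the rows of its support.

Now draw leaves uniformly at random. Accept each anchor whose support avoids those already accepted. A leaf lies in $O(L)$ supports, so only $O(KL^2)=o(n/L)$ anchors are ever excluded. Each draw succeeds with probability $\Omega(1/L)$, and $O(KL)$ draws suffice with probability $1-o(1)$. □

Fix probes with disjoint supports, and call the leaves in their supports *marked*. For a probe $\nu$ and an unmarked leaf $X$, define

$$\hat W_\nu(X)=\begin{cases}\sqrt\ell\,\bigl(\hat\sigma_{XZ}\hat\sigma_{RZ'}-\hat\sigma_{XZ'}\hat\sigma_{RZ}\bigr)&\text{for a cherry probe};\\[2pt] \sqrt\ell\,\hat\sigma_{XZ}&\text{for a chain probe.}\end{cases}$$

The first expression measures how much the triplets $ZZ'X$ and $ZZ'R$ disagree about their common center. Both expressions are essentially sampling error. The next lemma shows that their covariances nevertheless follow the tree.

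**Lemma 4.3.** *The sample can be coupled with centered Gaussian vectors $W_\nu$, independent for different probes, so that with probability $1-o(1)$ all differences $\hat W_\nu(X)-W_\nu(X)$ are negligible. There is a constant $s_0$ such that for unmarked leaves $X,Y$, possibly equal:*

*(i) $|\mathbb E\,W_\nu(X)W_\nu(Y)|\le C\sigma_{XY}$.*

*(ii) $\mathbb E\,W_\nu(X)W_\nu(Y)\ge c\,\sigma_{XY}$ if the anchor of $\nu$ is more than $s_0$ edges from the path between $X$ and $Y$.*

*Proof.* By Lemma 2.2, we can arrange that with probability $1-o(1)$ all pairs satisfy $\hat\sigma_{XY}=\sigma_{XY}+G_{XY}/\sqrt\ell+O(1/\ell)$ and $|G_{XY}|\le n$.

Consider a cherry probe, and let $P$ be the common neighbor of $Z$ and $Z'$. Put

$$w=\sigma_{RZ'}z-\sigma_{RZ}z',\qquad\gamma_X=\sigma_{XP}/\sigma_{RP}.$$

We have $\sigma_{XZ}=\gamma_X\sigma_{RZ}$ and $\sigma_{XZ'}=\gamma_X\sigma_{RZ'}$. When $\hat W_\nu(X)$ is expanded, the terms of order $\sqrt\ell$ therefore cancel. Up to $O(n^2/\sqrt\ell)$, what remains is

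$$W_\nu(X)=G\bigl(\langle w,x-\gamma_Xr\rangle\bigr).$$

Given all labels except $z$ and $z'$, the vector $w$ has mean zero, because $\sigma_{RZ'}\sigma_{PZ}=\sigma_{RZ}\sigma_{PZ'}$. Hence $W_\nu$ is uncorrelated with $G(\phi)$ for every $\phi$ that involves neither $z$ nor $z'$. This covers the functions associated with all other probes, so joint Gaussianity gives independence.

Let $X,Y$ be any leaves outside the cherry, and let $O$ be the node of their path closest to $P$. Conditioning on its label $o$ gives

$$\mathbb E\,\langle w,x\rangle\langle w,y\rangle=\sigma_{XY}\,\mathbb E\langle w,o\rangle^2 .$$

The last factor lies in $[c,4]$. Indeed, $\|w\|\le2$, and given all labels except $z$ and $z'$, the covariance of $w$ is at least $\theta^{16}(1-\rho)I/(m-1)$.

Since $\sigma_{RP}\ge\theta^8$, both $\gamma_X$ and $\sigma_{XR}$ are $O(\sigma_{XP})$, and likewise for $Y$. The three terms of $\mathbb E\,W_\nu(X)W_\nu(Y)$ that involve $R$ are thus $O(\sigma_{XP}\sigma_{YP})$. As $\sigma_{XP}\sigma_{YP}=\sigma_{XY}\sigma_{OP}^2$, we obtain

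$$\mathbb E\,W_\nu(X)W_\nu(Y)=\sigma_{XY}\bigl(\mathbb E\langle w,o\rangle^2+O(\sigma_{OP}^2)\bigr).$$

With (2.1), this proves (i) and (ii) for cherry probes.

For a chain probe, $\hat W_\nu(X)=G_{XZ}+O(\ell^{-1/2})$. Let $\Gamma$ be the covariance matrix of these variables $G_{XZ}$, over all chain probes and unmarked leaves. Let $\Gamma_0$ have entries $\sigma_{XY}/(m-1)$ within one probe and 0 between different probes. By the decoupling bound, corresponding entries differ by $O(1/\ell)$.

Write the vector as $\Gamma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of the cherry vectors. Define the remaining $W_\nu$ by $\Gamma_0^{1/2}\zeta$. They are independent and satisfy (i) and (ii). For positive semidefinite matrices, $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|\le\|\Gamma-\Gamma_0\|^{1/2}$ in operator norm [1, Theorem X.1.1]. Here this is $O(n/\sqrt\ell)$. Since $\|\zeta\|\le n^2$ with probability $1-o(1)$, the change is negligible. □

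### 4.3. Joining clusters

Let $d$ be a known bound on the depth. The value $d=L$ is always valid. Put

$$k=\bigl\lceil C_2L\min\{L^4n^{1-1/\beta},\ \theta^{-4d}\}\bigr\rceil,\qquad\tau=C_1\sqrt{L/k},$$

where first $C_1$ and then $C_2$ are chosen sufficiently large.

A *cluster* is a connected component of the links found so far. Lemma 4.1 supplies its induced tree. For a level set $A$ of that tree, with root $U$ and no marked leaf, put

$$W_\nu(A)=\frac1{|A|}\sum_{X\in A}\frac{W_\nu(X)}{\sigma_{UX}}.$$

Call $A$ *usable* if, in addition, $\sigma_{UX}\ge\theta^{L+1}/2$ for all $X\in A$. Given a batch of $k$ probes, the *score* of two usable sets in different clusters is

$$\Phi(A,B)=\frac1k\sum_\nu\frac{W_\nu(A)W_\nu(B)}{\sqrt{\lambda(A)\lambda(B)}}.$$

**Lemma 4.4.** *Let $A$ and $B$ be fixed usable sets.*

*(i) $|\Phi(A,B)-\mathbb E\Phi(A,B)|\le\tau/2$ with probability at least $1-n^{-4}$.*

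*(ii) If $\mathbb E\Phi(A,B)\ge\tau/2$, then every pair in $A\times B$ is a link.*

*(iii) If $A$ and $B$ are level sets of disjoint branches of $\Psi(T)$ whose roots are at most five edges apart, then $\mathbb E\Phi(A,B)\ge c/\sqrt{\lambda(A)\lambda(B)}$. Here $c$ does not depend on $C_1$ or $C_2$.*

*Proof.* By Lemma 4.3(i), $W_\nu(A)$ has variance at most $C\lambda(A)$, and likewise for $B$. So $\Phi$ averages $k$ independent products of Gaussians of bounded variance. Bernstein's inequality for subexponential variables bounds the probability of a deviation $\epsilon\le1$ by $2e^{-ck\epsilon^2}$ [15, §2.8]. This gives (i).

Lemma 4.3(i) also gives $\mathbb E\Phi\le C\theta^{-2L-2}\max_{A\times B}\sigma_{XY}$. Since $\tau\ge n^{-1/2}$, the hypothesis of (ii) yields a pair with $\sigma_{XY}\ge\theta^{2L+2}/n$. Two leaves of one usable set have closeness at least $(\theta^{L+1}/2)^2$. By the triangle inequality, every pair in $A\times B$ has closeness at least $\theta^{6L+6}/(16n)\ge\eta$.

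For (iii), let $U,U'$ be the roots, and take $X\in A$ and $Y\in B$. Their path has at most $2L+5$ edges, so only $O(L)$ anchors lie within $s_0$ edges of it. Since $k\ge C_2L$, Lemma 4.3 shows that the average of $\mathbb E\,W_\nu(X)W_\nu(Y)$ over the batch is at least $c\,\sigma_{XY}$. Finally, $\sigma_{XY}/(\sigma_{UX}\sigma_{U'Y})=\sigma_{UU'}\ge\theta^6$. □

### 4.4. Outline of the algorithm

A quantity *passes a test against* a threshold if it is at least the threshold times a fresh uniform number from $[1,2]$. This randomization makes it unlikely that a negligible error changes a decision.

**Algorithm** Redundant Triplets

1. Find $kL$ probes by Lemma 4.2, and divide them into $L$ batches of size $k$.
2. Query each pair independently with probability $k/n$.
3. For each pair chosen in line 2 or containing a marked leaf, record it as a link if $\hat\sigma$ passes a test against $\eta$.
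4. For $i=1,\dots,L$, perform lines 5–7.
5. Build the tree of each cluster by Lemma 4.1.
6. List the level sets of these trees that have no marked leaf. Keep $A$ if $\min_{X\in A}\sigma_{UX}$ passes a test against $\theta^{L+1}/2$.
7. For all kept $A,B$ in different clusters of line 5, compute $\Phi(A,B)$ from batch $i$. If it passes a test against $\tau$, record the first pair of $A\times B$ as a link.
8. If one cluster remains, build and output its tree. Otherwise fail.

Lines 6 and 7 use $\hat W$ in place of $W$ and take closenesses from the trees built in line 5. They make no queries. The algorithm also fails if a step cannot be carried out, or if it exceeds a query budget of a sufficiently large constant times $nkL^3$.

### 4.5. Number of queries and correctness

**Theorem 4.5.** *For fixed $m,f,g$ there is a constant $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$, and let $n^{\kappa_0}\le\ell\le n^\kappa$. Given $m,f,g,\ell$ and a bound $d$ on the depth, the Redundant Triplets algorithm runs in polynomial time and makes*

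$$O\bigl(\min\{n^{2-1/\beta}\log^8n,\ n\theta^{-4d}\log^4n\}\bigr)$$

*queries. For every permitted tree $T$ of depth at most $d$, with probability $1-o(1)$ both statements below hold:*

1. *The output topology is $\Psi(T)$.*
2. *Every edge length of $\Psi(T)$ is estimated within $1/n$.*

*Proof.* With probability $1-o(1)$, line 1 uses $O(nkL^3)$ queries and line 2 uses $O(nk)$. All applications of Lemma 4.1 together use $O(nL^2)$. The budget is therefore adequate, and it gives the stated bound. Each round has $O(nL)$ level sets, so there are $O(n^2L^3)$ tests in all, and the time is polynomial.

Fix the coins of line 1, and hence the probes that it finds under $\mathcal E$. Apply the coupling of Lemma 4.3 to those probes, independently of the remaining coins. The *ideal run* uses the same coins as the algorithm, but uses the true closenesses, the true induced trees and the vectors $W_\nu$.

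*The ideal run records only links.* This is immediate for line 3. The sets kept in round $i$ are usable. They depend only on $T$, the coins and the earlier batches, so they are independent of batch $i$. By Lemma 4.4(i) and a union bound, with probability $1-o(1)$ every score is within $\tau/2$ of its mean. A score that passes its test then has mean at least $\tau/2$, and Lemma 4.4(ii) applies.

*The ideal run ends with one cluster.* We verify the hypothesis of Lemma 2.5. Suppose that two neighboring branches lie in two different clusters at the start of a round. Replace each branch that is not a single leaf by the branch at a child of its root. The resulting branches have roots at most five edges apart. Each is also a branch of its cluster tree, with the same levels, since the cluster contains the whole original branch.

Choose level sets $A$ and $B$ in them, at levels $a$ and $b$, by Lemma 2.4. Use the first part of that lemma if the first term attains the minimum in the definition of $k$, and the second part otherwise.

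Every pair in $A\times B$ has closeness at least $\theta^{2L+6}\ge2\eta$. Since the clusters are different, none of these pairs was tested in line 3. In particular, $A$ and $B$ have no marked leaf. By (2.1), both are kept in line 6. We claim that

$$\lambda(A)\lambda(B)=O\bigl(\min\{L^4n^{1-1/\beta},\ \theta^{-4d}\}\bigr). \tag{4.1}$$

If the second term attains the minimum, this is part of Lemma 2.4. Suppose the first term does. If $2^{a+b}>n^{1/\beta}$, line 2 misses $A\times B$ with probability at most

$$\exp\bigl(-k|A||B|/n\bigr)=\exp(-\Omega(L^3)).$$

There are $O(n)$ pairs of neighboring branches, and their sets $A,B$ can be fixed in advance from $T$. With probability $1-o(1)$, no such miss occurs. So we may assume $2^{a+b}\le n^{1/\beta}$. Then

$$\lambda(A)\lambda(B)=O\bigl(L^42^{(\beta-1)(a+b)}\bigr)=O\bigl(L^4n^{1-1/\beta}\bigr),$$

which proves (4.1).

For large $C_2$, (4.1) and Lemma 4.4(iii) give $\mathbb E\Phi(A,B)\ge3\tau$. The score is thus at least $2\tau$, and the two clusters are joined. By Lemma 2.5, one cluster remains after $L$ rounds.

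*The actual run agrees with the ideal run.* With probability $1-o(1)$, the preceding conclusions hold, $\mathcal E$ holds, all differences $\hat W_\nu(X)-W_\nu(X)$ are negligible, and all $|W_\nu(X)|$ are at most $n$. As long as the two runs have made the same decisions, all recorded pairs are links. Lemma 4.1 then gives the true cluster trees, and their closenesses with negligible relative error.

The reciprocals of the thresholds and the weights of the kept sets are polynomially bounded, with exponents depending only on $m$ and $g$. Also $\lambda(A)\ge1$. Hence the next tested quantity differs between the two runs by at most $n^{-10}$ times its threshold.

In the ideal run, the random multiplier of each test is independent of the quantity tested. The probability that the test is decided by so small a margin is at most $2n^{-10}$. A union bound over the $O(n^2L^3)$ tests shows that the two runs agree throughout with probability $1-o(1)$. Lemma 4.1, applied in line 8, proves both statements. □

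## 5. Discussion and future research

For sequences of sufficiently large polynomial length, and edge lengths allowed to vary by a factor of two, our bounds determine how far the all-pairs step of HGT can be reduced. The optimal number of queries is $n^{2-1/\beta}$ up to logarithmic factors. The exponent equals 1 up to the Kesten-Stigum bound and tends to 2 as the permitted edges grow longer.

We have not determined the optimum for shorter sequences. In particular, Theorem 3.2 says nothing about $\ell<n^{25}$. It does not extend there automatically, since Hamming distances on a long sample do not determine those on a prefix. Other open questions are to remove the condition $\rho^2\ge\theta$ from the lower bound, to close the logarithmic gap, and to bring the running time down to the number of queries.
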